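# Biconjugate relaxation and minimax without compactness: a reduction of regular convex–concave problems to bilinear ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs on a Banach space $X$ with constraints $g(x,t)\le0$, $t\in T$, where $T$ is a bounded convex subset of a Banach space $Y$. The function $g$ is assumed regular: it is convex–concave and Lipschitz on bounded sets, and its $t$-derivative is Lipschitz in $x$ and uniformly continuous in $t$ on bounded sets. We prove that all such programs satisfying the Slater condition have an exact biconjugate relaxation if and only if every bounded linear operator from $X$ to $Y^*$ is weakly compact. The same condition characterizes the minimax equality for regular functions on all pairs of bounded convex sets. Both results follow from a sharp estimate, which shows that the worst minimax gap is already produced by bilinear forms. The minimax theorem fails if Lipschitz dependence of the derivative on $x$ is weakened to Hölder dependence of any order less than one.

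**Keywords:** infinite convex programming, biconjugate relaxation, minimax theorem, weakly compact operators, Arens regularity

**MSC:** 90C34, 49J35, 49N15, 46B10

## 1 Introduction

A convex problem on a nonreflexive Banach space is often relaxed to the bidual, where bounded minimizing sequences have cluster points. This is useful only if the optimal value is preserved. For proper convex functions $f_0$ and $f_t$, $t\in T$, on a Banach space $X$, consider

$$(\mathcal P)\qquad \inf f_0(x)\quad\text{s.t.}\quad f_t(x)\le0,\ t\in T,\quad x\in X,$$

and its biconjugate relaxation

$$(\mathcal P^{**})\qquad \inf f_0^{**}(z)\quad\text{s.t.}\quad f_t^{**}(z)\le0,\ t\in T,\quad z\in X^{**}.$$

The optimal values satisfy $\operatorname{val}(\mathcal P^{**})\le\operatorname{val}(\mathcal P)$.

Correa, Hantoute and López [6] showed that this inequality can be strict, already in $c_0$, under Slater and continuity conditions. For countable $T$ they close the gap by adding a domain constraint and the constraint at infinity $(\limsup_kf_k)^{**}\le0$. For concave-like families they need no constraint at infinity, provided that $T$ is compact and the maps $t\mapsto f_t(x)$ are upper semicontinuous.

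We ask when this compactness can be removed. As in robust optimization, let $f_t=g(\cdot,t)$, where $t$ ranges over a bounded convex subset of a Banach space $Y$ and $g$ is concave in $t$. The same question arises for the minimax equality

$$\inf_{x\in C}\sup_{y\in D}g(x,y)=\sup_{y\in D}\inf_{x\in C}g(x,y).\tag{1}$$

For continuous convex–concave functions, the Kneser–Fan theorem [8] gives (1) when one of the convex sets $C,D$ is weakly compact.

We answer both questions for the regular functions of Definition 1. This class contains every convex–concave function whose derivative is Lipschitz on bounded sets, and it requires no differentiability in $x$. Theorem 5 shows that the following are equivalent:

- the relaxation is exact for all regular programs with bounded convex $T$ that satisfy the Slater condition;
- equality (1) holds for all regular functions on all bounded convex sets;
- every bounded linear operator $X\to Y^*$ is weakly compact.

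The last condition holds, for instance, when each of $X,Y$ is a $C(K)$ space, an $L_\infty$ space, a C\*-algebra or $H^\infty$. Theorem 4 gives the exact worst-case minimax gap for arbitrary $X$ and $Y$.

The bilinear case is classical. It rests on Grothendieck's double-limit criterion [10] and belongs to the theory of Arens regularity [1]; see Simons [18] for converse minimax theorems and Bauschke and Borwein [2] for linear monotone operators. N. J. Young [21] obtained minimax results from a double-limit condition on the payoff itself, which regular functions need not satisfy (Remark 1). For $X=Y=c_0$ and functions uniformly smooth in both variables, (1) can be deduced from Hájek's compactness theorem for derivatives [11]. We know of no earlier reduction of the nonlinear problem to the bilinear one in general Banach spaces.

Our proof uses two known tools: simultaneous approximation of biconjugates (see [9, 16]) and Lindenstrauss's linearization of Lipschitz maps by averaging derivatives [13]. The new step is Lemma 2. There we average over boxes of increasing dimension in such a way that one limiting bilinear form retains an infinite double-limit defect.

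Section 2 fixes the notation. Section 3 proves the reduction to bilinear forms. Sections 4 and 5 apply it to relaxation and duality. Section 6 shows the limits of the regularity assumption, and Section 7 concludes.

## 2 Notation and preliminary results

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball, $\rightharpoonup$ for weak\* convergence in the bidual, $\overline C^{w^*}$ for the weak\* closure of $C\subset X$ in $X^{**}$, and $\mathrm I_C$ for the indicator function. The sets $C\subset X$ and $D\subset Y$ are always nonempty, bounded and convex. We put

$$\operatorname{gap}(g;C,D):=\inf_C\sup_Dg-\sup_D\inf_Cg .$$

We use two standard facts (see [6, Section 2], [16], [22]). If $\phi$ is proper and convex and has a continuous affine minorant, then

$$\phi^{**}(z)=\liminf_{x\rightharpoonup z,\ x\in X}\phi(x).\tag{2}$$

If, moreover, $\phi_1,\dots,\phi_k$ are real-valued, continuous and convex on $X$, then

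$$(\phi+\phi_1+\dots+\phi_k)^{**}=\phi^{**}+\phi_1^{**}+\dots+\phi_k^{**}.\tag{3}$$

**Definition 1.** Let $U\supset C$ and $V\supset D$ be open and let $\Lambda\ge0$. A function $g:U\times V\to\mathbb R$ is *$\Lambda$-regular on $C\times D$* if the following hold.

(a) On $C\times D$, the function $g$ is Lipschitz, convex in $x$ and concave in $y$.

(b) Each $g(x,\cdot)$ is Fréchet differentiable, and

$$\|\nabla_yg(x,y)-\nabla_yg(x',y')\|\le\Lambda\|x-x'\|+\omega(\|y-y'\|)\qquad(x,x'\in U,\ y,y'\in D),$$

where $\omega:\mathbb R_+\to\mathbb R_+$ is nondecreasing and $\omega(0+)=0$.

We call $g$ *regular* if it is $\Lambda$-regular for some $\Lambda$. A function on $X\times V$ is *regular on $X\times D$* if, for each $r>0$, a restriction of it is regular on $rB_X\times D$.

A bilinear form of norm at most $\Lambda$ is $\Lambda$-regular. Another example is $\langle F(x),y\rangle$, where $F:X\to Y^*$ is Lipschitz on bounded sets and $\langle F(\cdot),y\rangle$ is convex for $y\in D$.

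The *bilinear defect* of $(C,D)$ is

$$\kappa(C,D):=\sup\Big\{\lim_n\lim_mb(u_n,v_m)-\lim_m\lim_nb(u_n,v_m)\Big\}.$$

The supremum is taken over bilinear forms $b$ on $X\times Y$ with $\|b\|\le1$, and over sequences $(u_n)\subset C$, $(v_m)\subset D$ for which the limits exist. The number $\kappa$ is nonnegative, symmetric, monotone in both sets and invariant under translations. By Grothendieck's criterion [10], $\kappa(B_X,B_Y)=0$ if and only if

$$\text{every bounded linear operator }X\to Y^*\text{ is weakly compact.}\tag{W}$$

In that case $\kappa(C,D)=0$ for all $C$ and $D$.

A family $\Phi$ of real functions on $C$ is *equi-DC* if for each $\varepsilon>0$ there is $M(\varepsilon)$ with the following property. Every $\phi\in\Phi$ is uniformly within $\varepsilon$ of a difference of two convex functions that are $M(\varepsilon)$-Lipschitz and bounded by $M(\varepsilon)$.

For a fixed function $M(\cdot)$, the set of all such $\phi$ is closed under the substitutions $\phi\mapsto\phi(x+s\,\cdot)$, where $s\in[0,1]$ and $x\in(1-s)C$. By Tychonoff's theorem it is also closed under pointwise limits.

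## 3 Reduction to bilinear forms

The first lemma realizes biconjugation as a limit along one ultrafilter. It also shows that two successive limits can be merged.

**Lemma 1.** *For each $z\in\overline C^{w^*}$ there is an ultrafilter $\mathcal U$ on $C$ such that*

$$\lim_{u}\phi(u)=\liminf_{x\rightharpoonup z,\ x\in C}\phi(x)\tag{4}$$

*for every Lipschitz convex $\phi:C\to\mathbb R$, where limits in $u,u'$ are taken along $\mathcal U$. If $\phi$ is a uniform limit of differences of such functions, then*

$$\lim_u\lim_{u'}\phi(x+au+su')=\lim_u\phi(x+(a+s)u)\tag{5}$$

*whenever $a,s\ge0$, $a+s\le1$ and $x\in(1-a-s)C$.*

**Proof.** Denote the right-hand side of (4) by $\ell(\phi)$. By infimal convolution with a multiple of the norm, $\phi$ has a Lipschitz convex extension $\tilde\phi$ to $X$. By (2) and (3),

$$\ell(\phi)=(\tilde\phi+\mathrm I_C)^{**}(z)=\tilde\phi^{**}(z),$$

and $\ell$ is additive.

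Given $\phi_1,\dots,\phi_k$ and $\varepsilon>0$, take a weak\* neighborhood $W$ of $z$ such that $\phi_i>\ell(\phi_i)-\varepsilon$ on $W\cap C$ for all $i$. By additivity, some $u\in W\cap C$ satisfies $\sum_i\phi_i(u)<\sum_i\ell(\phi_i)+\varepsilon$. Then $|\phi_i(u)-\ell(\phi_i)|<k\varepsilon$ for all $i$. Thus the sets $\{|\phi-\ell(\phi)|<\varepsilon\}$ have the finite intersection property, and any ultrafilter containing them satisfies (4). Taking $\phi$ linear shows that $\mathcal U$ converges weak\* to $z$.

Identity (5) is linear in $\phi$ and passes to uniform limits. After an affine substitution, it therefore suffices to treat Lipschitz convex $\phi$ with $x=0$ and $a+s=1$. Convexity gives "$\le$". For the converse, choose a convex weak\* neighborhood $W$ of $z$ with $\phi>\ell(\phi)-\varepsilon$ on $W\cap C$. This set belongs to $\mathcal U$ and contains $au+su'$ whenever it contains $u$ and $u'$. Hence "$\ge$" holds. ∎

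We call $\mathcal U$ a *recovery ultrafilter* for $z$. In the rest of this section, limits in $u,u',u''$ are taken along $\mathcal U$, and limits in $v,v',v''$ along an ultrafilter $\mathcal V$ on $D$.

**Lemma 2.** *Suppose that $0\in C$ and that $\mathcal U$ is a recovery ultrafilter on $C$. Let $G:U\to Y^*$ be $\Lambda$-Lipschitz on an open set $U\supset C$. Assume that the functions $\phi_y:=\langle G(\cdot),y\rangle$, $y\in D$, form an equi-DC family on $C$. Then*

$$\Big|\lim_u\lim_v\langle G(u),v\rangle-\lim_v\lim_u\langle G(u),v\rangle\Big|\le\Lambda\,\kappa(C,D).$$

**Proof.** Let $\delta$ be the difference inside the absolute value. Since $G$ can be replaced by $-G$, it suffices to prove $\delta\le\Lambda\kappa(C,D)$.

*Step 1: three identities.* Define

$$H_y(x,\tau):=\lim_u\phi_y(x+\tau u),\qquad \Theta(x,s,\tau):=\lim_u\lim_vH_v(x+su,\tau).$$

Here $y\in D$, and $x\in(1-\tau)C$ or $x\in(1-s-\tau)C$, respectively. These functions are Lipschitz in $(x,s,\tau)$, uniformly in $y$. For $a,s,\tau\ge0$ with $a+s+\tau\le1$ and $x\in(1-a-s-\tau)C$, we have

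$$\begin{aligned}
\lim_uH_y(x+au,\tau)&=H_y(x,a+\tau),\\
\lim_u\Theta(x+au,s,\tau)&=\Theta(x,a+s,\tau),\\
\lim_vH_v(x,\tau)&=\Theta(x,0,\tau).
\end{aligned}\tag{6}$$

The first identity is (5) for $\phi_y$, and the third holds by definition. The second is trivial if $a+s=0$. Otherwise it follows from (5), with weights $a/(a+s)$ and $s/(a+s)$, applied to

$$c\mapsto\lim_v\lim_{u''}\phi_v\big(x+(a+s)c+\tau u''\big),\qquad c\in C.$$

This function is admissible in (5) by the closure properties of equi-DC families.

Put $\psi(s):=\Theta(0,s,1-s)$. Then $\psi(1)-\psi(0)=\delta$. Let $L$ be a Lipschitz constant of $\psi$.

*Step 2: choice of two sequences.* Fix $0<\eta<1/2$ and set

$$\lambda_1:=1-\eta,\qquad\lambda_j:=2^{1-j}\eta\quad(j\ge2),\qquad\varepsilon_j:=2^{-j-2}\eta\,\lambda_{j+1}\quad(j\ge1).$$

The $\lambda_j$ decrease and have sum $1$.

We choose $u_1\in C$, $v_1\in D$, $u_2\in C$, $v_2\in D,\dots$ in this order. For nonnegative coefficients $a_i$, write

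$$x_j:=\sum_{i\le j}a_iu_i,\qquad\sigma_j:=\sum_{i\le j}a_i,\qquad x_0:=0,\quad\sigma_0:=0.$$

By equi-Lipschitz continuity, the limits in (6) are uniform on compact sets of parameters. We can therefore choose $u_j$ so that

$$|H_{v_i}(x_j,\tau)-H_{v_i}(x_{j-1},a_j+\tau)|\le\varepsilon_j\quad(i<j),\tag{7}$$

$$|\Theta(x_j,s,\tau)-\Theta(x_{j-1},a_j+s,\tau)|\le\varepsilon_j,\tag{8}$$

for all nonnegative $a_1,\dots,a_j,s,\tau$ with $\sigma_j+s+\tau\le1$. We then choose $v_j$ so that

$$|H_{v_j}(x_j,1-\sigma_j)-\Theta(x_j,0,1-\sigma_j)|\le\varepsilon_j\tag{9}$$

for all nonnegative coefficients with $\sigma_j\le1$.

*Step 3: mean slopes.* Fix $N$ and let $a=(a_1,\dots,a_N)$ range over the box $\Omega:=\prod_{j\le N}[0,\lambda_j]$. Put $a_{N+1}:=1-\sigma_N$, so that $x_{N+1}\in C$.

For a Lipschitz function $\varphi$ on $\Omega$, let $\mathsf m_n(\varphi)$ be the mean of $\partial\varphi/\partial a_n$ over $\Omega$. Integration in $a_n$ gives

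$$|\mathsf m_n(\varphi)|\le2\|\varphi\|_\infty/\lambda_n.\tag{10}$$

Also, $\mathsf m_n(\varphi)=\mathsf m_{n'}(\varphi)$ if $\varphi$ depends on $a_n,a_{n'}$ only through their sum.

Fix $m\le N$ and define functions on $\Omega$ by

$$P_j:=\Theta(x_j,\sigma_m-\sigma_j,1-\sigma_m)\quad(0\le j\le m),$$

$$Q_j:=H_{v_m}(x_j,1-\sigma_j)\quad(m\le j\le N+1).$$

Since $P_0=\psi(\sigma_m)$ and $Q_{N+1}=\phi_{v_m}(x_{N+1})$, we have

$$\phi_{v_m}(x_{N+1})-\psi(\sigma_m)=\sum_{j=1}^m(P_j-P_{j-1})+(Q_m-P_m)+\sum_{j=m+1}^{N+1}(Q_j-Q_{j-1}).\tag{11}$$

Give the middle term the index $m$. By (7)–(9), a term $e$ of index $j$ satisfies $\|e\|_\infty\le\varepsilon_j$. We claim that

$$|\mathsf m_n(e)|\le2\varepsilon_j/\lambda_{j+1}\qquad\text{for every }n\le N.\tag{12}$$

For $n\le j+1$, this follows from (10). For $n>j+1$, the term $e$ does not depend on $a_n$ unless $e=P_j-P_{j-1}$ and $n\le m$. In that case $e$ depends on $a_{j+1},\dots,a_m$ only through their sum. Hence $\mathsf m_n(e)=\mathsf m_{j+1}(e)$, and (10) applies again. This proves (12).

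Each index occurs at most twice in (11). Therefore

$$\big|\mathsf m_n\big(\phi_{v_m}(x_{N+1})\big)-\mathsf m_n\big(\psi(\sigma_m)\big)\big|\le4\sum_{j\ge1}\frac{\varepsilon_j}{\lambda_{j+1}}=\eta.\tag{13}$$

If $n>m$, then $\mathsf m_n(\psi(\sigma_m))=0$. If $n\le m$, this mean equals $\mathsf m_1(\psi(\sigma_m))$, which is an average of the quotients

$$\frac{\psi(1-\eta+r)-\psi(r)}{1-\eta},\qquad r=a_2+\dots+a_m\in[0,\eta].$$

Each quotient is at least $\delta_\eta:=(\delta-L\eta)/(1-\eta)$.

*Step 4: a bilinear form.* We construct a form $b_N$ on $X\times Y$ with $\|b_N\|\le\Lambda$ and

$$b_N(u_n-u_{N+1},v_m)=\mathsf m_n\big(\phi_{v_m}(x_{N+1})\big)\qquad(n,m\le N).\tag{14}$$

Let $E\subset X$ be a finite-dimensional subspace containing $u_1,\dots,u_{N+1}$. Let $\rho$ be a smooth probability density on $E$ supported in $rB_E$. Take $r$ smaller than the distance from the compact set $\operatorname{co}\{u_1,\dots,u_{N+1}\}$ to $X\setminus U$. For $h\in E$ and $y\in Y$, put

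$$b_{E,r}(h,y):=\frac1{|\Omega|}\int_\Omega d\big(\langle G,y\rangle*\rho\big)(x_{N+1})[h]\,da .$$

This is bilinear on $E\times Y$ and has norm at most $\Lambda$. Since $\partial x_{N+1}/\partial a_n=u_n-u_{N+1}$, inequality (10) shows that $b_{E,r}$ satisfies (14) up to an error $2\Lambda r\|v_m\|/\lambda_n$. Let $E$ increase and $r\downarrow0$ along an ultrafilter. The pointwise limit is the required $b_N$.

By (13) and (14),

$$b_N(u_n-u_{n'},v_m)\ge\delta_\eta-2\eta\qquad(n\le m<n'\le N).$$

The sequences $(u_n)$ and $(v_m)$ do not depend on $N$. A pointwise cluster point $b$ of $(b_N)$ thus has norm at most $\Lambda$ and satisfies this inequality for all $n\le m<n'$.

Pass to a common subsequence along which both iterated limits of $b(u_n,v_m)$ exist. Letting $n'$, then $m$, then $n$ tend to infinity gives $\Lambda\kappa(C,D)\ge\delta_\eta-2\eta$. Finally, let $\eta\downarrow0$. ∎

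We now compare the two orders in which a convex–concave function can be relaxed. For $z\in\overline C^{w^*}$ and $w\in\overline D^{w^*}$, put

$$g^+(z,w):=\liminf_{x\rightharpoonup z}\limsup_{y\rightharpoonup w}g(x,y),\qquad g^-(z,w):=\limsup_{y\rightharpoonup w}\liminf_{x\rightharpoonup z}g(x,y),$$

where $x\in C$ and $y\in D$.

**Theorem 3.** *If $g$ is $\Lambda$-regular on $C\times D$, then*

$$|g^+(z,w)-g^-(z,w)|\le\Lambda\,\kappa(C,D)\qquad\big(z\in\overline C^{w^*},\ w\in\overline D^{w^*}\big).$$

**Proof.** After translations, assume that $0\in C$ and $0\in D$. Put $R:=\sup_{y\in D}\|y\|$. Let $\mathcal U$ and $\mathcal V$ be recovery ultrafilters for $z$ and $w$. Pointwise limits preserve convexity, concavity and Lipschitz bounds. Hence (4) gives

$$g^+(z,w)=\lim_u\lim_vg(u,v),\qquad g^-(z,w)=\lim_v\lim_ug(u,v).$$

These are the values at $t=0$ and $t=1$ of

$$\chi(t):=\lim_v\lim_u\lim_{v'}g\big(u,tv+(1-t)v'\big).$$

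Fix $h=1/k$ and $t\in\{0,h,\dots,1-h\}$, and write $y:=tv+(1-t-h)v'$. Identity (5) on $D$, applied to Lipschitz concave functions, yields

$$\begin{aligned}
\chi(t)&=\lim_v\lim_u\lim_{v''}\lim_{v'}g(u,y+hv''),\\
\chi(t+h)&=\lim_v\lim_{v''}\lim_u\lim_{v'}g(u,y+hv'').
\end{aligned}\tag{15}$$

For $x\in C$, $v''\in D$ and $0<r\le h$, Definition 1(b) gives

$$\big|g(x,y+rv'')-g(x,y)-r\langle\nabla_yg(x,y),v''\rangle\big|\le rR\,\omega(rR).\tag{16}$$

For fixed $v\in D$, define

$$G_v(x):=w^*\text{-}\lim_{v'}\nabla_yg\big(x,tv+(1-t-h)v'\big),\qquad x\in U.$$

The limit exists because $\nabla_yg(x,\cdot)$ is bounded on $D$. The map $G_v$ is $\Lambda$-Lipschitz. By (16), the function $\langle G_v(\cdot),v''\rangle$ is, on $C$, within $R\omega(rR)$ of

$$\frac1r\lim_{v'}g(\cdot,y+rv'')-\frac1r\lim_{v'}g(\cdot,y).$$

Both terms are convex, with bounds and Lipschitz constants independent of $v''$. Thus $G_v$ satisfies the assumptions of Lemma 2.

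Insert (16) with $r=h$ into (15). The terms containing $g(u,y)$ cancel. Lemma 2, applied for each $v$, gives

$$|\chi(t)-\chi(t+h)|\le h\Lambda\kappa(C,D)+2hR\,\omega(hR).$$

Summing over $t$ and letting $k\to\infty$ completes the proof. ∎

We can now state the main result of this section.

**Theorem 4.** *If $g$ is $\Lambda$-regular on $C\times D$, then*

$$0\le\operatorname{gap}(g;C,D)\le\Lambda\,\kappa(C,D).$$

*Moreover, $\Lambda\kappa(C,D)$ is the supremum of $\operatorname{gap}(g;C',D')$ over all nonempty convex sets $C'\subset C$, $D'\subset D$ and all $g$ that are $\Lambda$-regular on $C'\times D'$. This supremum is unchanged if $g$ is restricted to bilinear forms of norm at most $\Lambda$.*

**Proof.** Let $\alpha:=\sup_D\inf_Cg$ and $\beta:=\inf_C\sup_Dg$. For $y_1,\dots,y_k\in D$, the minimax theorem on the simplex $\Delta_k$ [8] and concavity give

$$\inf_{x\in C}\max_ig(x,y_i)=\max_{\mu\in\Delta_k}\inf_{x\in C}\sum_i\mu_ig(x,y_i)\le\alpha.$$

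Choose approximate minimizers for all finite subsets of $D$, with errors tending to zero, and let $z$ be a weak\* cluster point of this net. Then $\liminf_{x\rightharpoonup z}g(x,y)\le\alpha$ for all $y\in D$.

In the same way, there is $w\in\overline D^{w^*}$ with $\limsup_{y\rightharpoonup w}g(x,y)\ge\beta$ for all $x\in C$. Hence $\beta-\alpha\le g^+(z,w)-g^-(z,w)$, and Theorem 3 gives the estimate. By monotonicity of $\kappa$, the same bound holds for $C'$ and $D'$.

Conversely, take $b,(u_n),(v_m)$ as in the definition of $\kappa$, with iterated limits $\beta'$ and $\alpha'$. After discarding finitely many terms, we have

$$\lim_mb(u_n,v_m)\ge\beta'-\varepsilon\ \text{ for all }n,\qquad\lim_nb(u_n,v_m)\le\alpha'+\varepsilon\ \text{ for all }m.$$

These inequalities pass to convex combinations. On $C':=\operatorname{co}\{u_n\}$ and $D':=\operatorname{co}\{v_m\}$, the form $\Lambda b$ therefore has gap at least $\Lambda(\beta'-\alpha'-2\varepsilon)$. ∎

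## 4 Concave-like setting without compactness

We return to $(\mathcal P)$. Let $T\subset Y$ be nonempty, bounded and convex, let $g$ be regular on $X\times T$, and put

$$f_t:=g(\cdot,t),\qquad f:=\sup_{t\in T}f_t.$$

The family $(f_t)$ is concave-like in the sense of [6], and $f$ is real-valued, convex and continuous. The *Slater condition* requires $f(x_0)<0$ for some $x_0\in\operatorname{dom}f_0$.

**Theorem 5.** *For Banach spaces $X$ and $Y$, the following are equivalent.*

(i) *Every bounded linear operator $X\to Y^*$ is weakly compact.*

(ii) *Equality (1) holds for all nonempty bounded convex sets $C\subset X$, $D\subset Y$ and every $g$ that is regular on $C\times D$.*

(iii) *For all $T$ and $g$ as above,*

$$\Big(\sup_{t\in T}f_t\Big)^{**}=\sup_{t\in T}f_t^{**}\quad\text{on }X^{**}.$$

(iv) *For all $T$ and $g$ as above, and every proper convex $f_0$ for which the Slater condition holds,*

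$$\operatorname{val}(\mathcal P^{**})=\operatorname{val}(\mathcal P).$$

**Proof.** (i)⇒(ii) follows from Theorem 4.

(ii)⇒(iii). The inequality "$\ge$" always holds. Fix $z\in X^{**}$, a real number $\beta<f^{**}(z)$, and $r>\|z\|$. Choose a convex weak\* neighborhood $W$ of $z$ with $f>\beta$ on $W\cap X$. The set $C:=W\cap rB_X$ is nonempty by Goldstine's theorem. By (2) and (3),

$$\inf_Cf_t\le(f_t+\mathrm I_{rB_X})^{**}(z)=f_t^{**}(z)\qquad(t\in T).$$

Hence

$$\beta\le\inf_C\sup_Tg=\sup_T\inf_Cg\le\sup_{t\in T}f_t^{**}(z).$$

(iii)⇒(iv). We may assume that $\operatorname{val}(\mathcal P)$ is finite. The Slater condition gives $\lambda\ge0$ with $\operatorname{val}(\mathcal P)=\inf_X(f_0+\lambda f)$. Since $\lambda f$ is continuous, Fenchel duality [22] gives $x^*\in X^*$ with

$$\operatorname{val}(\mathcal P)=-f_0^*(x^*)-(\lambda f)^*(-x^*)\le f_0^{**}(z)+(\lambda f)^{**}(z)\qquad(z\in X^{**}).$$

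If $z$ is feasible for $(\mathcal P^{**})$, then $f^{**}(z)\le0$ by (iii). Thus $(\lambda f)^{**}(z)\le0$ and $f_0^{**}(z)\ge\operatorname{val}(\mathcal P)$.

(iv)⇒(i). Suppose that (i) fails. There are a bounded bilinear form $b$ and bounded sequences $(u_n),(v_m)$ with

$$\alpha:=\lim_m\lim_nb(u_n,v_m)<\beta:=\lim_n\lim_mb(u_n,v_m).$$

Put $\gamma:=\beta-\alpha$. We may assume that $|\lim_nb(u_n,v_m)-\alpha|\le\gamma/8$ for all $m$. Let $x^*$ be a weak\* cluster point of the functionals $b(\cdot,v_m-v_1)$, and define

$$T:=\operatorname{co}\{v_m-v_1:m\ge1\},\qquad g(x,t):=b(x,t)-\gamma/2,\qquad f_0:=-x^*.$$

The origin is a Slater point. Every feasible $x$ satisfies $\langle x^*,x\rangle\le\gamma/2$, so $\operatorname{val}(\mathcal P)\ge-\gamma/2$.

Let $z$ be a weak\* cluster point of $(u_n)$. Then $f_t^{**}(z)\le\gamma/4-\gamma/2<0$ for all $t\in T$, and

$$\langle z,x^*\rangle=\beta-\lim_nb(u_n,v_1)\ge7\gamma/8.$$

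Thus $\operatorname{val}(\mathcal P^{**})\le-7\gamma/8<\operatorname{val}(\mathcal P)$. ∎

A space has Pełczyński's *property (V)* if every unconditionally converging operator defined on it is weakly compact. Examples include $c_0$, $C(K)$ and $L_\infty$ [14], C\*-algebras [15], $H^\infty$ [4], and $C(K,E)$ with $E$ reflexive [5].

**Corollary 6.** *Assertions (i)–(iv) hold in each of the following cases, and also with $X$ and $Y$ interchanged:*

(a) *$X$ has property (V) and $Y$ contains no complemented copy of $\ell_1$; in particular, both spaces have property (V).*

(b) *$X$ contains no copy of $\ell_1$ and $Y^*$ is weakly sequentially complete.*

*If $X$ is nonreflexive and $Y$ contains a complemented copy of $\ell_1$, then all four assertions fail.*

**Proof.** Condition (W) is symmetric in $X$ and $Y$.

In case (a), the space $Y^*$ contains no copy of $c_0$, so every operator into $Y^*$ is unconditionally converging [3]. A space with property (V) has no complemented copy of $\ell_1$, because the projection would be unconditionally converging but not weakly compact. Case (b) follows from Rosenthal's $\ell_1$ theorem [17].

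For the last statement, map the basis of $\ell_1$ to a bounded sequence in $X^*$ without weakly convergent subsequences. Composing with the projection of $Y$ onto $\ell_1$ gives an operator $Y\to X^*$ that is not weakly compact. ∎

This locates the counterexamples with countably many affine constraints. A bounded sequence of affine constraints is equivalent to a regular system indexed by the simplex of $Y=\ell_1$, and (W) then fails for every nonreflexive $X$.

**Remark 1.** Under (W), a regular function need not have weakly compact gradient ranges or satisfy the double-limit condition. Let $X=Y=L_\infty[0,1]\times c_0$, and let $r_n$ be the Rademacher functions. Put

$$g\big((x,\xi),(y,\zeta)\big):=\sum_n\zeta_n\Big(\int xr_n\Big)^2-\sum_n\xi_n\Big(\int yr_n\Big)^2.$$

This continuous polynomial is regular on $C\times C$, where $C$ consists of the pairs $(x,\xi)$ with $\|x\|,\|\xi\|\le1$ and $\xi\ge0$. The $\ell_1$-components of both partial gradients take all unit vectors as values, up to sign. With $s_m:=e_1+\dots+e_m$, the value $g((r_n,0),(0,s_m))$ is $1$ for $n\le m$ and $0$ otherwise.

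## 5 Relationship with duality

Exact relaxation gives a duality theorem involving one constraint at a time. For a finite nonempty set $E\subset T$, let $(\mathcal P_E)$ be the program that keeps only the constraints indexed by $E$.

**Corollary 7.** *Assume (W). Let $T\subset Y$ be nonempty, bounded and convex, and let $g$ be regular on $X\times T$. Suppose that $f_0$ is proper and convex with bounded sublevel sets, and that the Slater condition holds. Then*

$$\operatorname{val}(\mathcal P)=\sup_E\operatorname{val}(\mathcal P_E)=\sup_{t\in T,\ \lambda\ge0}\ \inf_{x\in X}\big(f_0(x)+\lambda g(x,t)\big).$$

**Proof.** Denote the last expression by $d$. Weak duality gives $d\le\operatorname{val}(\mathcal P)$.

If $\operatorname{val}(\mathcal P_E)$ is finite, the Slater condition gives multipliers $\lambda_t\ge0$, $t\in E$, with

$$\operatorname{val}(\mathcal P_E)=\inf_X\Big(f_0+\sum_{t\in E}\lambda_tf_t\Big).$$

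By concavity, $\sum_t\lambda_tf_t\le(\sum_t\lambda_t)f_{\bar t}$ for some $\bar t\in T$. Hence $\sup_E\operatorname{val}(\mathcal P_E)\le d$.

Now take a real number $c>\sup_E\operatorname{val}(\mathcal P_E)$. Choose $x_E$ feasible for $(\mathcal P_E)$ with $f_0(x_E)\le c$. This net is bounded. Any weak\* cluster point $z$ is feasible for $(\mathcal P^{**})$ and satisfies $f_0^{**}(z)\le c$. By Theorem 5, $\operatorname{val}(\mathcal P)=\operatorname{val}(\mathcal P^{**})\le c$. ∎

## 6 Condition (W) alone is not enough

In both examples, $s_n:=e_1+\dots+e_n$ and $C=D:=\operatorname{co}\{s_n:n\ge1\}$. The first example adapts Wald's game of choosing the larger integer [19]. It shows that Definition 1(b) cannot be omitted.

**Example 1.** Let $X=Y=c_0$, so that (W) holds. Define

$$g(x,y):=\sup_\mu\inf_{j\ge1}\Big\{\sum_i\mu_i\big(\operatorname{sgn}(j-i)-2x_i\big)+2y_j\Big\},$$

where $\mu$ ranges over finitely supported probability vectors. The function $g$ is Lipschitz on $c_0\times c_0$. The inner infimum is affine in $x$ and jointly concave in $(\mu,y)$. Hence $g$ is convex–concave.

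If $x\in C$ is supported in $[1,n]$, taking $\mu=e_{n+1}$ gives $g(x,s_{n+1})\ge1$. If $y\in D$ is supported in $[1,m]$, taking $j=m+1$ gives $g(s_n,y)\le-1$ for all $n>m$. Thus $\operatorname{gap}(g;C,D)\ge2$.

Now take $T=D$ and $\mathbf 1=(1,1,\dots)\in c_0^{**}$. By (2) and (3),

$$\sup_{t\in T}f_t^{**}(\mathbf 1)\le-1<1\le(f+\mathrm I_C)^{**}(\mathbf 1)=f^{**}(\mathbf 1).$$

So the biconjugate formula fails as well.

The next example shows that the exponent of $\|x-x'\|$ in Definition 1(b) is optimal for the minimax theorem.

**Example 2.** Fix $0<\theta<1$ and choose $2<p<1+1/\theta$. For a null sequence $x$ and $q\ge1$, put

$$|x|_q:=\sup_{n_1<\dots<n_l}\Big(\sum_{i<l}|x_{n_{i+1}}-x_{n_i}|^q\Big)^{1/q}.$$

Let $X=Y$ be the James space $J_p$ of null sequences with $|x|_p<\infty$. Recall that $J_p^{**}=J_p\oplus\mathbb R\mathbf 1$ and $s_n\rightharpoonup\mathbf 1$ (see [12] for the construction).

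*Condition (W) holds.* The two iterated weak\* extensions of a bounded bilinear form $b$ agree when one argument lies in $J_p$. It therefore suffices to compare

$$\beta:=\lim_n\lim_mb(s_n,s_m)\quad\text{and}\quad\alpha:=\lim_m\lim_nb(s_n,s_m).$$

Given $k$, choose $n_1<m_1<\dots<n_{2k}<m_{2k}$ so that $b(s_{n_i},s_{m_j})$ is within $k^{-2}$ of $\beta$ for $i\le j$, and within $k^{-2}$ of $\alpha$ for $i>j$. The vectors

$$x:=\sum_{i\le k}(s_{n_{2i}}-s_{n_{2i-1}}),\qquad y:=\sum_{j\le k}(s_{m_{2j}}-s_{m_{2j-1}})$$

have norm at most $(2k)^{1/p}$, and $|b(x,y)-k(\beta-\alpha)|\le4$. Since $p>2$, letting $k\to\infty$ gives $\alpha=\beta$.

*A Hölder map.* Put $(Mx)_n:=\sup_{k\ge n}x_k$. This is a nonincreasing null sequence, and $|Mx|_1\le|x|_p$. We also have the known estimate [7]

$$|Mx-Mx'|_p\le|x-x'|_p.\tag{17}$$

To verify it, write $e:=Mx-Mx'$ and $d:=x-x'$. It suffices to consider indices $n_i$ along which $e$ alternately increases and decreases.

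If $e_{n_i}>e_{n_{i+1}}$, then $(Mx)_{n_i}>(Mx)_{n_{i+1}}$. Hence $(Mx)_{n_i}=x_{k_i}$ for some $k_i\in[n_i,n_{i+1})$, and $d_{k_i}\ge e_{n_i}$. If $e_{n_i}<e_{n_{i+1}}$, the same argument for $x'$ gives $d_{k_i}\le e_{n_i}$. At the last index, use $\inf_{k\ge n}d_k\le e_n\le\sup_{k\ge n}d_k$. The increments of $d$ along the $k_i$ then dominate those of $e$, up to an arbitrarily small error. This proves (17).

Define $F:J_p\to J_p^*$ and $g$ by

$$g(x,y)=\langle F(x),y\rangle:=\sum_n\big((Mx)_n-(Mx)_{n+1}\big)y_n.$$

Let $1/r:=1-\theta+\theta/p$, so that $1/r+1/p>1$. L. C. Young's inequality [20] then states that $|\sum_n(e_n-e_{n+1})y_n|\le c\,|e|_r|y|_p$, with $c$ depending only on $r$ and $p$. Hölder's inequality and (17) give

$$\|F(x)-F(x')\|\le c\,|e|_1^{1-\theta}|e|_p^\theta\le c\,(|x|_p+|x'|_p)^{1-\theta}\,|x-x'|_p^\theta.$$

Thus $\nabla_yg=F$ is independent of $y$ and is $\theta$-Hölder on bounded sets.

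*The gap.* We have $Mx=x$ on $C$. Hence $g$ is affine in each variable on $C\times D$, and summation by parts shows that it is Lipschitz there. Since $g(s_n,s_m)$ equals $1$ for $n\le m$ and $0$ for $n>m$,

$$\inf_C\sup_Dg=1,\qquad\sup_D\inf_Cg=0.$$

## 7 Conclusions

1. For regular convex–concave data and bounded convex index sets, the biconjugate relaxation is exact for all programs satisfying the Slater condition precisely when every operator $X\to Y^*$ is weakly compact. In that case neither compactness of the index set nor a constraint at infinity is needed.

2. The same condition characterizes the minimax equality for regular functions on bounded convex sets. In arbitrary Banach spaces, the worst gap over convex subsets of $C$ and $D$ is $\Lambda\kappa(C,D)$, and bilinear forms approach it.

3. Some regularity is necessary, and the Lipschitz exponent is optimal for the minimax theorem. The function in Example 2 is only shown to be convex–concave on $C\times D$, as Definition 1 requires.

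4. We do not know whether Definition 1(b) can be replaced by the weaker condition
$$|g(x,y)-g(x',y)-g(x,y')+g(x',y')|\le\Lambda\|x-x'\|\,\|y-y'\|$$
on a convex neighborhood of $C\times D$.

## References

[1] R. Arens, The adjoint of a bilinear operation. Proc. Amer. Math. Soc. 2 (1951), 839–848.

[2] H. H. Bauschke, J. M. Borwein, Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators. Pacific J. Math. 189 (1999), 1–20.

[3] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces. Studia Math. 17 (1958), 151–164.

[4] J. Bourgain, $H^\infty$ is a Grothendieck space. Studia Math. 75 (1983), 193–216.

[5] P. Cembranos, N. J. Kalton, E. Saab, P. Saab, Pełczyński's property (V) on $C(\Omega,E)$ spaces. Math. Ann. 271 (1985), 91–97.

[6] R. Correa, A. Hantoute, M. A. López, Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026).

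[7] A. Falkowski, L. Słomiński, SDEs with constraints driven by processes with bounded $p$-variation. Probab. Math. Statist. 35 (2015), 343–365.

[8] K. Fan, Minimax theorems. Proc. Nat. Acad. Sci. USA 39 (1953), 42–47.

[9] S. Fitzpatrick, S. Simons, On the pointwise maximum of convex functions. Proc. Amer. Math. Soc. 128 (2000), 3553–3561.

[10] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux. Amer. J. Math. 74 (1952), 168–186.

[11] P. Hájek, Smooth functions on $c_0$. Israel J. Math. 104 (1998), 17–27.

[12] R. C. James, Bases and reflexivity of Banach spaces. Ann. of Math. 52 (1950), 518–527.

[13] J. Lindenstrauss, On nonlinear projections in Banach spaces. Michigan Math. J. 11 (1964), 263–287.

[14] A. Pełczyński, Banach spaces on which every unconditionally converging operator is weakly compact. Bull. Acad. Polon. Sci. 10 (1962), 641–648.

[15] H. Pfitzner, Weak compactness in the dual of a C\*-algebra is determined commutatively. Math. Ann. 298 (1994), 349–371.

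[16] R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings. Pacific J. Math. 33 (1970), 209–216.

[17] H. P. Rosenthal, A characterization of Banach spaces containing $\ell^1$. Proc. Nat. Acad. Sci. USA 71 (1974), 2411–2413.

[18] S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R. C. James. Pacific J. Math. 40 (1972), 709–718.

[19] A. Wald, Generalization of a theorem by v. Neumann concerning zero sum two person games. Ann. of Math. 46 (1945), 281–286.

[20] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67 (1936), 251–282.

[21] N. J. Young, On Pták's double-limit theorems. Proc. Edinburgh Math. Soc. 17 (1971), 193–200.

[22] C. Zălinescu, Convex Analysis in General Vector Spaces. World Scientific (2002).
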